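# ROUNDING THE GAUSSIAN TRACE ESTIMATOR IS OPTIMAL FOR THE RANK OF A HIGH-DIMENSIONAL PROJECTION, EXCEPT AT EXTREME CONFIDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avron and Toledo showed that $O(r\ln(1/\delta))$ Gaussian quadratic forms determine the rank of an orthogonal projection of rank at most $r$, with failure probability $\delta$. We prove that this is optimal up to a constant factor for large $r$, dimension at least $r^7$, and $\exp(-r/\ln^{30}r)\le\delta\le 1/3$. The lower bound applies to all adaptive algorithms in exact real arithmetic. The range of $\delta$ is nearly the largest possible, because $r(r+1)/2$ quadratic forms give the rank with probability one.

The bound cannot be obtained through matrix-vector lower bounds, since $r$ products solve the problem without error. We prove it by transporting one singular Wishart distribution to another while preserving every answer that the algorithm receives.

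## 1. Introduction

The trace of a spectral projection is the number of eigenvalues in an interval. Such counts are needed by eigensolvers and in electronic structure calculations, where the projection $A$ is too large to form and the count is estimated from quadratic forms $z^TAz$ [1, 5]. Because the trace is an integer, a good enough estimate can be rounded to the exact answer.

Averaging independent samples makes little use of what is known about $A$. An algorithm could correlate its queries, simulate Krylov iterations, search for null vectors, or evaluate determinants. With about $r^2/2$ queries, the last option removes the error altogether. We ask whether any such method reduces the error faster than averaging does when fewer queries are available.

We obtain three results.

1. For large $r$, dimension at least $r^7$ and $\delta\le1/3$, finding the rank takes $\Omega(\min\{r\ln(1/\delta),\ r^2/\ln^{30}r\})$ adaptive quadratic forms. The upper bound is $O(\min\{r\ln(1/\delta),\ r^2\})$.
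2. For projections of rank about $\rho$, relative error $\epsilon$ takes $\Omega(\epsilon^{-2}\rho^{-1}\ln(1/\delta))$ queries, in the parameter range of Corollary 4. This also matches the Gaussian estimator.
3. For large $r$ and $r\le q\le r^2/\ln^{30}r$, no $q$ adaptive linear measurements distinguish $q\times q$ Wishart matrices of ranks $r-1$ and $r$ with error below $e^{-Cq/r}$.

## 2. The Gaussian Estimator and Related Work

Let $G_M=\frac1M\sum_{i=1}^M z_i^TAz_i$, with independent standard Gaussian vectors $z_i$. Our starting point is Lemma 11 of [1], together with inequality (5.2) in its proof.

**Lemma 1** (Avron and Toledo). *Let $A\ne0$ be an orthogonal projection and let $\epsilon\le1/2$. If $M\ge6\epsilon^{-2}\ln(2/\delta)/\operatorname{rank}(A)$, then $G_M$ has relative error at most $\epsilon$ with probability at least $1-\delta$. If $M\ge24\operatorname{rank}(A)\ln(2/\delta)$, then $G_M$ rounds to $\operatorname{rank}(A)$ with probability at least $1-\delta$.*

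For general positive semi-definite matrices, Wimmer, Wu and Zhang [15] proved that $\Omega(\epsilon^{-2}\ln(1/\delta))$ quadratic forms are necessary. Lemma 1 shows that their bound does not carry over to projections of large rank.

The closest result is due to Swartworth and Woodruff [13], who strengthened a bound of Sun et al. [12]. They showed that distinguishing ranks $r$ and $r+2$ with constant probability takes $\Omega(r)$ adaptive matrix-vector products, for both Wishart matrices and random projections. We know of no stronger earlier bound for our problem. Any argument that grants the algorithm the whole vector $Az$ must stop at $r$.

Rashtchian, Woodruff and Zhu [11] proved a quadratic lower bound for rank with bilinear queries over finite fields. Their argument uses the fact that an answer has few bits. Kacham and Woodruff [8] proved lower bounds for adaptive real measurements with independent Gaussian noise. Our answers are exact real numbers, and our matrices are singular.

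## 3. Query Models and Main Results

**Definition 2.** A *quadratic-form query* to $A$ returns $z^TAz$ for a chosen real vector $z$. A *linear measurement* returns $\langle B,A\rangle=\operatorname{trace}(BA)$ for a chosen symmetric $B$. Queries and outputs may be arbitrary Borel functions of earlier answers and a random seed. We write $Q(n,r,\delta)$ for the least worst-case number of quadratic-form queries that determines the rank of every $n\times n$ orthogonal projection of rank at most $r$ with probability at least $1-\delta$.

Throughout, $c$ and $C$ are positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

**Theorem 3.** *For all sufficiently large $r$, all $n\ge r^7$ and all $0<\delta\le1/3$,*
$$c\min\Big\{r\ln\frac1\delta,\ \frac{r^2}{\ln^{30}r}\Big\}\le Q(n,r,\delta)\le\min\Big\{\Big\lceil24r\ln\frac2\delta\Big\rceil,\ \frac{r(r+1)}2\Big\}.$$
*The lower bound holds even if the rank is promised to be $r-1$ or $r$.*

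**Corollary 4.** *Let $1/\rho\le\epsilon\le c$, $n\ge\rho\epsilon^{-6}$, and $\ln3\le\ln(1/\delta)\le\epsilon^{-1}/\ln^{30}(1/\epsilon)$. Estimating the trace of every $n\times n$ orthogonal projection with rank in $[\rho,2\rho]$, to relative error $\epsilon$ with probability $1-\delta$, takes $\Omega(\epsilon^{-2}\rho^{-1}\ln(1/\delta))$ quadratic-form queries.*

| Access | Failure probability | Upper bound | Lower bound |
|---|---|---|---|
| $Az$ | small constant or less | $r$ | $\Omega(r)$ [13] |
| $z^TAz$ | $e^{-r/\ln^{30}r}\le\delta\le1/3$ | $O(r\ln(1/\delta))$ [1] | $\Omega(r\ln(1/\delta))$ |
| $z^TAz$ | $\delta<e^{-r/\ln^{30}r}$ | $r(r+1)/2$ | $\Omega(r^2/\ln^{30}r)$ |

TABLE 1. The cost of the exact rank in high dimension. The last two lower bounds are proved here.

Let $\mathcal W_q(s)$ be the law of $GG^T$, where $G$ is a $q\times s$ standard Gaussian matrix. Both lower bounds follow from the next theorem.

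**Theorem 5.** *Let $r$ be sufficiently large and $r\le q\le r^2/\ln^{30}r$. For every test between $\mathcal W_q(r-1)$ and $\mathcal W_q(r)$ that uses $q$ adaptive linear measurements, the two error probabilities sum to at least $e^{-Cq/r}$.*

To prove it, we delete one Gaussian column and adjust the others so that no answer changes. Section 6 shows that the answers carry only $O(q)$ information about a constant fraction of the columns. Section 7 uses some of those columns to absorb a prescribed perturbation exactly. Section 8 shows that, with constant probability, the whole operation loses only a factor $e^{O(q/r)}$ in density.

## 4. From Projections to Wishart Matrices

*Proof* (of Theorem 3, assuming Theorem 5). The first upper bound is Lemma 1. For the second, draw an $n\times r$ Gaussian matrix $Z$ and recover $Z^TAZ$ by polarization. Its rank is $\operatorname{rank}(A)$ almost surely.

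For the lower bound, consider an algorithm with $M\le r^2/\ln^{30}r$ queries. Let $A$ be a uniformly random projection of rank $s\in\{r-1,r\}$. Given the past, the law of $A$ is invariant under rotations that fix all earlier query vectors. As in [15], we may therefore assume that query $t$ lies in the span of the first $t$ coordinate vectors.

For $M\le q\le r^2/\ln^{30}r$, the algorithm now sees only the leading $q\times q$ block of $A$. This block is $GG^T/n$, where $G/\sqrt n$ is a $q\times s$ block of a Haar orthogonal matrix. The density of $G$ is proportional to $\det(I-G^TG/n)^{(n-q-s-1)/2}$ [4].

On the set $\|G\|_F^2\le r^3$, the logarithm of the ratio of this density to the Gaussian density is constant up to $O(r^6/n)=o(1)$. The set has probability $1-o(1)$ under both laws, so the ratio is $1+o(1)$ there. Its complement has Gaussian probability at most $e^{-cr^3}$. We obtain a Wishart test whose errors sum to at most $(2+o(1))\delta+2e^{-cr^3}$.

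Suppose that $M\le c_0r$, and take $q=M$. By the Bartlett decomposition, the relative entropy between the two Wishart laws is
$$\sum_{i=1}^M\mathrm{KL}(\chi^2_{r-i+1}\,\|\,\chi^2_{r-i})\lesssim M/r.$$
For small $c_0$, Pinsker's inequality contradicts $\delta\le1/3$. Hence $M>c_0r$. Theorem 5 with $q=\max\{M,r\}$ now gives $\ln(1/\delta)\lesssim M/r$. □

*Proof* (of Corollary 4). Set $r=\lfloor1/(4\epsilon)\rfloor$ and $j=\lceil\rho/(r-1)\rceil\lesssim\epsilon\rho$. Let $A$ have order $r^7$ and rank $r-1$ or $r$. Padded with zeros, $A\otimes I_j$ is a projection of order $n$ with rank in $[\rho,2\rho]$. An $\epsilon$-approximation of its trace determines $\operatorname{rank}(A)$. Each query to it costs $j$ queries to $A$, so Theorem 3 applies. □

## 5. Spaces of Symmetric Matrices

From now on $q$ and $r$ are as in Theorem 5, and $o(1)$ refers to $r\to\infty$. Put
$$\ell=\ln r,\quad \kappa=\sqrt q\,\ell^3,\quad m=20\lceil q/\kappa\rceil,\quad b=q\ell^2,\quad k=6\lfloor r/\ell^5\rfloor,\quad p=2\lfloor r/24\rfloor.$$
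Then
$$\kappa\lesssim k/\ell^7,\qquad b=o(mk),\qquad m\ell^2=o(\sqrt q).\tag{5.1}$$

We write $\|X\|$ for the operator norm, $\sigma_j(X)$ for the $j$th largest singular value, and $\operatorname{tail}_j(X)$ for the Frobenius distance from $X$ to the matrices of rank at most $j$. For a subspace $U$, **$P_U$ is the projection onto $U^\perp$**. For a family $(X_a)$, put $X(x)=\sum_ax_aX_a$ and $X^*D=(\langle X_a,D\rangle)_a$.

The *heavy subspace* of an orthonormal family of at most $q$ symmetric matrices is spanned by the eigenvectors of $\sum_aX_a^2$ with eigenvalue above $\kappa$. Its dimension is at most $q/\kappa$.

We use Gaussian concentration, the usual bounds on extreme singular values of Gaussian matrices, and the following facts.

- **(F1)** A Gaussian series $\sum g_aX_a$ of $d_1\times d_2$ matrices has norm above $t$ with probability at most $(d_1+d_2)e^{-t^2/2v}$, where $v=\max\{\|\sum X_aX_a^T\|,\|\sum X_a^TX_a\|\}$ [14].
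- **(F2)** A nonzero polynomial $f$ of degree $d$ in Gaussian variables satisfies $\Pr(|f|\le t\|f\|_{L^2})\lesssim dt^{1/d}$ [3].
- **(F3)** A mean-zero polynomial of degree at most two in Gaussian variables is nonpositive with probability at least $p_0=1/324$. This follows from the hypercontractive bound $\mathrm Ef^4\le81(\mathrm Ef^2)^2$. By homogeneity, it also holds for a traceless quadratic form on the sphere.
- **(F4)** For symmetric $X,Y$ and a Haar orthogonal $O$ of order $R$, $\operatorname{Var}\langle X,OYO^T\rangle\lesssim\|X\|_F^2\|Y\|_F^2/R^2$.

**Lemma 6.** *Let $(X_a)$ be at most $q$ matrices with both dimensions at most $r^2$. Suppose that $\|X(x)\|_F\lesssim|x|$ and $\sum X_aX_a^T\preceq\lambda I$, where $1\le\lambda\lesssim\kappa\ell$. Let $\xi$ be Gaussian with $k'\in[k/3,r]$ columns. With probability $1-O(r^{-10})$, uniformly in $x$,*
$$\|X(x)\xi\|_F^2/k'=\|X(x)\|_F^2+o(1)|x|^2,\qquad \sum_aX_a\xi\xi^TX_a^T\preceq Ck'\lambda\ell I.$$

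*Proof.* For a column $g$ of $\xi$, let $N_g$ have columns $X_ag$. By (F1), $\|N_g\|^2\lesssim\lambda\ell$ except with probability $r^{-100}$. Summing $N_gN_g^T$ gives the second claim.

The mean of $N_g^TN_g$ is the Gram matrix of $(X_a)$, and truncation at $C\lambda\ell$ changes it by $o(1)$. By the matrix Bernstein inequality [14], the average of the truncated matrices deviates from its mean by $O(\sqrt{\lambda\ell^2/k'})=o(1)$ with the stated probability. □

The next lemma is a robust form of Flanders' observation [6] that a space of low-rank matrices has a common zero block. Its proof uses a change of density in the manner of Lewis [10].

**Lemma 7.** *Let $\nu$ be a Euclidean seminorm on a space of dimension at most $q$. Let $T$ map this space linearly to symmetric $q\times q$ matrices, with $\operatorname{tail}_m(Tx)\le\nu(x)$ for all $x$. Then some subspace $U$ of dimension $O(m\ell)$ satisfies $\|P_U(Tx)P_U\|_F\le5\nu(x)$ for all $x$.*

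*Proof.* By approximation and compactness of the Grassmannian, we may take $\nu(x)=|x|$. For $\Gamma\succ0$, let $N_\Gamma$ be the Gram matrix of $x\mapsto\Gamma^{1/2}(Tx)\Gamma^{1/2}$. Put $s=\lceil\ln q\rceil$ and $h=Cm\ell$, and let $\Gamma$ minimize the coercive function
$$\operatorname{trace}\Gamma-\ln\det\Gamma+\frac h{2s}\ln(1+\operatorname{trace}N_\Gamma^s).$$
Let $(\lambda_a,x_a)$ be the eigenpairs of $N_\Gamma$. Put $E_a=\Gamma^{1/2}(Tx_a)\Gamma^{1/2}$, $S=\sum\lambda_a^{s-1}E_a^2$, and $\tau=\operatorname{trace}S=\sum\lambda_a^s$. Stationarity gives
$$I-\Gamma=hS/(1+\tau).$$
Thus $\Gamma\preceq I$, $\operatorname{trace}(I-\Gamma)\le h$, and $\|S\|\le(1+\tau)/h$.

Suppose that $\tau\ge1$, and let $X=\sum\lambda_a^{(s-1)/2}g_aE_a$. If the constant in $h$ is large, (F1) gives $m\,\mathrm E\|X\|^2\le\tau/2$. Since $\Gamma\preceq I$, the hypothesis gives $\mathrm E\operatorname{tail}_m(X)^2\le\sum\lambda_a^{s-1}$. By Hölder's inequality,
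$$\tau=\mathrm E\|X\|_F^2\le\tau/2+q^{1/s}\tau^{1-1/s}.$$
So $\max\lambda_a\le\tau^{1/s}\le2e$, which also holds if $\tau<1$.

Let $U$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue below $1/2$. Then $\dim U\le2h$ and $\|P_U(Tx)P_U\|_F\le2\sqrt{2e}\,|x|$. □

**Lemma 8.** *Let $\mathcal X$ be a space of symmetric $R\times R$ matrices, of dimension at most $q$.*

*(a) If $\xi$ is Gaussian with at least $\sqrt{2q}$ columns, then $X\mapsto X\xi$ is almost surely injective on $\mathcal X$.*

*(b) Let $R=4p$ and let $\Pi$ be a uniformly random orthonormal $p$-frame. Let $\sigma\le1$ be the largest number with $\|X\Pi\|_F\ge\sigma\|X\|_F$ on $\mathcal X$. Then $\mathrm E\ln(1/\sigma)\lesssim1$.*

*(c) Let $R=2k$ and let $\Pi$ be a uniformly random orthonormal $k$-frame. With probability $1-O(r^{-10})$, every $X\in\mathcal X$ satisfies $\operatorname{tail}_{m/5}(X)\lesssim\|\Pi^TX\Pi\|_F$.*

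*Proof.* (a) Let $\mathcal X_j$ consist of the matrices that annihilate the first $j$ columns $g_1,\dots,g_j$. Suppose that $\mathcal X_{j-1}\ne0$. Almost surely, $g_j$ maximizes $d_j=\dim(\mathcal X_{j-1}g_j)$ and is not orthogonal to $\mathcal X_{j-1}g_j$.

For every $z$ we have $\mathcal X_jz\subseteq\mathcal X_{j-1}g_j$, since otherwise $g_j+tz$ would give a larger dimension for small $t$. By symmetry of the matrices, $\mathcal X_jz\perp g_j$. Hence the $d_j$ decrease strictly until they vanish. Their sum is at most $q$, which proves (a).

In the other two parts, obtain $\Pi$ by orthonormalizing a Gaussian matrix $\xi$.

(b) Let $U$ be the heavy subspace of an orthonormal basis $(X_a)$, and apply Lemma 6 to $(P_UX_a)$. We may also assume that $\|\xi\|\le4\sqrt p$ and that the component of $\xi$ in $U$ has least singular value at least $\sqrt p/2$.

Let $\|X\|_F=1$. If $\|P_UX\|_F\ge1/20$, Lemma 6 gives $\|X\xi\|_F\ge c\sqrt p$. Otherwise,
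$$\|X\xi\|_F\ge\tfrac12\sqrt p\,\|X(I-P_U)\|_F-4\sqrt p\,\|XP_U\|_F\ge\sqrt p/4.$$
So $\sigma\ge c$ with probability $1-O(r^{-10})$.

The Gram determinant $f$ of $(X_a\xi)$ has degree at most $2q$, and $f\ge1$ with probability at least $1/2$. Also $\sigma^2\ge f/\|\xi\|^{2\dim\mathcal X}$. By (F2), $\mathrm E\ln^2\sigma\lesssim(q\ell)^2$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to $\mathrm E\ln(1/\sigma)$.

(c) Fix $\eta>0$. Let $N_\Gamma$ be the Gram matrix of $X\mapsto\Gamma^{1/2}X\Gamma^{1/2}$, and minimize
$$\operatorname{trace}\Gamma-\ln\det\Gamma+(2\kappa)^{-1}\ln\det(N_\Gamma+\eta I).$$
Choose $(X_a)$ orthonormal for the form $\|\Gamma^{1/2}X\Gamma^{1/2}\|_F^2+\eta\|X\|_F^2$, and put $E_a=\Gamma^{1/2}X_a\Gamma^{1/2}$. Stationarity gives $\sum E_a^2=\kappa(I-\Gamma)$. The eigenvectors of $\Gamma$ with eigenvalue below $1/2$ therefore span a space $U$ of dimension at most $2q/\kappa\le m/10$.

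Split $\xi$ into equal parts $\xi_0,\xi_1,\xi_2$. Put $P'=I-P_U$ and
$$T=I-\xi_0(P'\xi_0)^+(I-\Gamma^{1/2})P'.$$
Except with probability $O(e^{-ck})$, we have $\|\xi\|\lesssim\sqrt k$ and $\|(P'\xi_0)^+\|\lesssim1/\sqrt k$. Then $T\xi_1$ and $T\xi_2$ each equal $\xi$ times a matrix of norm $O(1)$. Hence
$$\|\xi_1^TT^TXT\xi_2\|_F\lesssim k\|\Pi^TX\Pi\|_F.$$

With respect to $U\oplus U^\perp$, the matrix $T$ is lower triangular, with diagonal blocks $\Gamma^{1/2}|_U$ and $I$ and a bounded off-diagonal block. So $T=\Gamma^{1/2}S$ with $\|S\|,\|S^{-1}\|\lesssim1$. Apply Lemma 6 to $(S^TE_aS)$ and $\xi_1$, and then to $(\xi_1^TS^TE_aS/\sqrt{k/3})$ and $\xi_2$. This gives
$$\|\Gamma^{1/2}X\Gamma^{1/2}\|_F^2\lesssim\|\Pi^TX\Pi\|_F^2+\eta\|X\|_F^2\qquad(X\in\mathcal X).$$
Since $\operatorname{tail}_{m/5}(X)\le\|P_UXP_U\|_F\le2\|\Gamma^{1/2}X\Gamma^{1/2}\|_F$, the same bound holds for $\operatorname{tail}_{m/5}(X)^2$. These last events are nested in $\eta$, so we may let $\eta\to0$. □

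## 6. The Information in Exact Measurements

In Theorem 5 we may fix the seed and assume that the queries $B_1,\dots,B_q$ are linearly independent. Let $y\in\mathbb R^q$ be the answers. We use $V$ for both the list of queries and its span.

**Lemma 9.** *It suffices to prove Theorem 5 for algorithms in which $V$ takes finitely many values.*

*Proof.* Split the Gaussian factor into halves $G_1,G_2$. We claim that, almost surely, both maps $E\mapsto EG_i$ are injective on the span of the first $t$ queries.

Suppose this holds for $t$. Given $G_1$, the coarea formula in $G_2$, applied one query at a time, shows that $(y_1,\dots,y_t)$ has a density. So the law of $G_1$ given these answers is absolutely continuous. The answers determine the first $t+1$ queries, and Lemma 8(a) proves the claim for $t+1$ and $G_1$. The same argument applies to $G_2$.

The coarea formula now shows that $y$ has density $f_{V(y)}(y)$. Here $f_V(y)$ is the integral, over the regular part of the fiber $\{G:\langle B_t,GG^T\rangle=y_t\text{ for all }t\}$, of the Gaussian density divided by the Jacobian. By the implicit function theorem and Fatou's lemma, $f_V(y)$ is lower semicontinuous in $V$.

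Approximate the query rules pointwise by finite-valued rules, keeping the queries independent. The lower limit of the resulting densities is at least the original density, and all the densities integrate to one. They therefore converge in $L^1$, under both hypotheses. □

We assume from now on that $V$ is finite-valued. Mutual information is denoted by $\mathcal I$.

**Lemma 10.** *Let $H=[H_1,H_2,H_3,H_4]$ consist of four Gaussian $q\times p$ blocks, and run such an algorithm on $HH^T$. Then $\mathcal I_0:=\mathcal I(H_1;y,H_3,H_4)\lesssim q$.*

*Proof.* Let $\operatorname{vol}(H_i)$ be the square root of the Gram determinant of $B_1H_i,\dots,B_qH_i$. By Lemma 8(a) and (F2), $\mathrm E\ln\operatorname{vol}(H_i)$ is finite. By symmetry, it does not depend on $i$. We bound both differential entropies in
$$\mathcal I_0=h(y\mid H_3,H_4)-h(y\mid H_1,H_3,H_4).$$

*The second entropy.* We use a rotation argument of the kind Kane [9] used for Gaussian surface area. Fix $H_1,H_3,H_4$ and a list of queries. Substitute $H_2=\sum_{i=0}^q\omega_iX_i$, with $\omega\in S^q$ and independent Gaussian matrices $X_i$. By Bézout's theorem, each $y$ has at most $2^{q+1}$ regular preimages $\omega$.

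At a fixed $\omega$, the tangential derivatives of $H_2$ are Gaussian and independent of $H_2$. The Jacobian of $\omega\mapsto y$ is thus $2^q\operatorname{vol}(H_2)|\det\Xi|$, with $\Xi$ an independent $q\times q$ Gaussian matrix. Since $|S^q|\,\mathrm E|\det\Xi|=2(2\pi)^{q/2}$, the area formula gives
$$\mathrm E[\varphi(y)\operatorname{vol}(H_2)]\le\int\varphi\qquad(\varphi\ge0).$$
Partitioning the answer space according to $V$ extends this to the adaptive algorithm. Take $\varphi$ to be the conditional density of $y$. Jensen's inequality gives $h(y\mid H_1,H_3,H_4)\ge\mathrm E\ln\operatorname{vol}(H_2)$.

*The first entropy.* Apply Gram–Schmidt to the queries in the norm $\|EH_3\|_F$, obtaining $E_1,\dots,E_q$. If $1/d_t$ is the coefficient of $B_t$ in $E_t$, then $\prod d_t=\operatorname{vol}(H_3)$. The variable
$$e_t=\langle E_t,\ H_1H_1^T+H_2H_2^T-2H_4H_4^T\rangle$$
equals $y_t/d_t$ plus a function of $H_3$, $H_4$ and earlier answers. Comparison with a Cauchy density gives
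$$h(y\mid H_3,H_4)\le\mathrm E\ln\operatorname{vol}(H_3)+\sum_t\mathrm E\ln\big(\pi(1+e_t^2)\big).$$
Given $H_3$ and $HH^T$, the other columns are invariant under right rotations. So (F4) bounds the conditional mean of $e_t^2$ by $C\|H^TE_tH\|_F^2/r$. Given only $HH^T$, all the columns are invariant, and Lemma 8(b) compares $\|H^TE_tH\|_F$ with $\|H^TE_tH_3\|_F$. By Jensen's inequality,
$$\mathcal I_0\le Cq+q\ln\Big(1+\frac{C\Sigma}{rq}\Big),\qquad \Sigma=\mathrm E\sum_t\|H^TE_tH_3\|_F^2.\tag{6.1}$$

*Bounding $\Sigma$.* A column $h_i$ of $H$ and a column $h_j$ of $H_3$ contribute the expectation of
$$\max_{0\ne E\in V}\frac{(h_i^TEh_j)^2}{\|EH_3\|_F^2}\le|h_i|^2.$$
In particular, $\mathcal I_0$ is finite, and the terms with $i=j$ total at most $pq$.

For $i\ne j$, replace $H_3$ in the denominator by a half $H'$ of it that contains $h_j$ but not $h_i$. The maximum increases to $h_i^TSh_i$, where $0\preceq S\preceq I$ depends only on $(y,H')$. The traces of these matrices sum to $q$ over the columns $h_j$ of $H'$, so $\mathrm E\operatorname{trace}S=2q/p$.

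For a standard Gaussian $g$ we have $\ln\mathrm Ee^{g^TSg/4}\le\frac12\operatorname{trace}S$. The variational formula for relative entropy gives
$$\mathrm Eh_i^TSh_i\le4q/p+4\,\mathcal I(h_i;y,H')\le4(q+\mathcal I_0)/p.$$
The last step uses column symmetry and the independence of the $p$ columns of $H_1$. Hence $\Sigma\lesssim r(q+\mathcal I_0)$. Now (6.1) reads $\mathcal I_0/q\le C+\ln(C+C\mathcal I_0/q)$, which proves the lemma. □

Let $W\sim\mathcal W_q(r)$. Among its $r$ Gaussian columns, choose three disjoint groups of $4p$, and let $\Omega_j$ be the first $p$ columns of group $j$. Let $\mathcal T$ record the leftover columns and the separate contribution of each group to each answer.

The groups are independent given $\mathcal T$. Indeed, once the past is fixed, each new record is a function of a single group. (This is the rectangle property of communication protocols.) Lemma 10, applied with all columns outside one group fixed, gives
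$$\mathcal I(\Omega_1,\Omega_2,\Omega_3;\mathcal T)=\sum_j\mathcal I(\Omega_j;\mathcal T)\lesssim q.\tag{6.2}$$

In the *frozen* experiment, a value of $V$ is fixed in advance and the columns are drawn independently of it. By (6.2) and data processing, we have the following rule.

> **Transfer rule.** Consider an event determined by $V,\Omega_1,\Omega_2,\Omega_3$ and independent auxiliary randomness. If it has probability $O(e^{-b})$ for every frozen $V$, then its true probability is $O(q/b)=O(\ell^{-2})$.

The next lemma lists most of the events that we transfer. Call a family $(F_a)$ of at most $q$ symmetric matrices supported on $U^\perp$ *light* if $\|F(x)\|_F\le|x|$ and $\sum F_a^2\preceq\kappa I$.

**Lemma 11.** *Fix a light family on $U^\perp\subseteq\mathbb R^q$. Let $\widehat G$ have $R\in[k,r]$ independent $N(0,P_U)$ columns, and fix $O(\ell^2)$ blocks of at least $k$ columns each. Except with probability $O(e^{-b})$, the following hold for every $x$ and every block $G$, where $k'$ is its number of columns.*

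1. *$\sum_aF_a\widehat G\widehat G^TF_a\preceq CR\kappa\ell I$.*
2. *$\sum_a\|\widehat G^TF_a\widehat G\|_F^2\lesssim qR^2$.*
3. *$|\langle F(x),GG^T-k'I\rangle|\lesssim\sqrt b\,(\|F(x)G\|_F+\sqrt{k'}|x|)$.*
4. *$\operatorname{tail}_m(F(x))\le\|F(x)G\|_F/\sqrt{k'}+o(1)|x|$.*

*Proof.* Consider the matrices that satisfy (1) and (2) and whose blocks satisfy
$$\|F(x)G\|_F^2\le2k'|x|^2,\qquad|F^*(GG^T-k'I)|^2\le Ck'b.$$
By Lemma 6 and Markov's inequality, this set has probability at least $1/2$. By Gaussian concentration, except with probability $e^{-b}$ we can write $\widehat G=G^0+G^1$, with $G^0$ in the set and $\|G^1\|_F^2\le4b$.

Since $F^*$ is a contraction, $\sum_a|z^TF_aG^1|^2\le4b$ for unit $z$, and $\sum_a\|(G^1)^TF_aG^1\|_F^2\le16b^2$. Also $\sum_a\|(G^0)^TF_aG^1\|_F^2\lesssim bR\kappa\ell$. With (5.1), these prove (1) and (2). Within a block,
$$\langle F(x),GG^T-G^0(G^0)^T\rangle=\langle F(x)(G+G^0),G^1\rangle,$$
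which proves (3).

For (4), fix a unit $x$ and delete from $F(x)$ its $m$ eigenvalues of largest modulus. The remainder $F'$ has $\|F'\|\le m^{-1/2}$. Except with probability $e^{-2b}$,
$$\|F(x)G\|_F\ge\|F'G\|_F\ge\sqrt{k'}\,\|F'\|_F-C\sqrt{b/m}.$$
Take a union bound over the blocks and an $r^{-2}$-net of size $e^{O(q\ell)}$. Extend to all $x$ using $\|\widehat G\|\lesssim\sqrt b$, and recall that $b=o(mk)$. □

## 7. Absorbing a Perturbation

Write $D\equiv D'$ if $D-D'\perp V$. For a subspace $U$, let $V_U=\{P_UEP_U:E\in V\}$. For symmetric $D$ supported on $U^\perp$, let $|D|_U$ be the norm of its projection onto $V_U$. Equivalently, $|D|_U$ is the least Frobenius norm of a matrix $D'\equiv D$ supported on $U^\perp$. Thus $|D|_U\le|D|_{U'}$ when $U\subseteq U'$ and both are defined.

We describe the Gaussian columns by coordinates that depend on $V$. All choices below are made measurably.

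**Splitting.** Let $G$ be a $q\times R$ Gaussian matrix and let $\dim U=d\le R/2$. A right rotation, chosen uniformly among the suitable ones, brings $G$ to the form
$$\begin{pmatrix}S^{1/2}&0\\X&\widehat G\end{pmatrix}\quad\text{with respect to }U\oplus U^\perp.\tag{7.1}$$
The blocks are independent, $S\sim\mathcal W_d(R)$, and $X,\widehat G$ are standard Gaussian with $d$ and $R-d$ columns. We call this *splitting along $U$*.

**Moves.** On the event that the algorithm uses $V$, the true law is the frozen law restricted to that event. Both the event and the answers depend only on the class of $W$ under $\equiv$. In particular, right rotations of a pool of Gaussian columns preserve the true law, as long as nothing has yet been built from that pool.

A *move* is a partially defined injection $\Phi$ from coordinates with frozen density $f$ to coordinates with frozen density $f'$. Its *cost* is
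$$\ln f-\ln(f'\circ\Phi)-\ln|\operatorname{Jac}\Phi|,$$
and is $+\infty$ where $\Phi$ is undefined. Our moves are triangular and affine in one block at a time, so Fubini's theorem justifies changing variables.

Suppose that for each $V$ we have a move that preserves the class of $W$. Summing over $V$ gives, for every event $\mathcal E$ determined by the answers,
$$\Pr\nolimits_{\rm target}(\mathcal E)\ge\mathrm E_{\rm source}\big[\mathbf 1_{\mathcal E}\,e^{-\rm cost}\big].\tag{7.2}$$
A move may also use and then discard a vector with frozen law $N(0,P_U)$, provided it leaves $U$ unchanged. In that case we apply the change of variables to each value of the vector and integrate, so (7.2) still holds.

**Definition 12.** An *absorber on $U$* is a family of moves of a designated set of coordinates, indexed by symmetric $D$ supported on $U^\perp$. The move for $D$ changes $W$ to a matrix $W'\equiv W+D$. The subspace $U$ and the frozen law of the designated coordinates are determined by $V$ and the other coordinates.

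The absorber has *rate $\alpha$* and *slope $Y\in V_U$* at a point if, at that point,
$$|\mathrm{cost}-\langle Y,D\rangle|\le\alpha|D|_U^2\qquad\text{whenever }|D|_U\le1/\alpha.$$

**Proposition 13.** *From $V$, $\Omega_3$ and auxiliary randomness one can construct an absorber on a subspace $U$ such that, with true probability $1-o(1)$, $\dim U=O(m\ell^2)$ and the rate is $O(1/r)$.*

*Proof.* We start with an exact absorber of poor rate and improve it in $J=2\lceil25\ell\rceil$ levels. We build copies $0,\dots,J$ on disjoint columns, and copy $i$ receives levels $0,\dots,i$. At level $j$, the remaining copies share a subspace $U_j$. Copy $j$ is then retired and used to predict the slopes of the others. Copy $J$ is the final absorber.

Reserve $2k$ columns for level 0 of each copy, and a common pool of $\lfloor p/(4(J+1-j)^2)\rfloor$ columns for each level $j\ge1$. These fit in $\Omega_3$. We abandon the construction if a required subspace does not exist or is larger than stated.

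Put $\alpha_j=(3/4)^jr^6+C_1/k$, with $C_1$ large. We show inductively that, outside the failure events below, all copies at level $j$ have
$$\text{rate }\alpha_j\qquad\text{and}\qquad\|Y\|_F\le4^{-j}r^6+C\sqrt m.\tag{7.3}$$

**Step 1: level 0.** We move within a face of the semidefinite cone, as in Barvinok–Pataki rank reduction [2]. Let $[G,G']$ be the $2k$ columns of one copy, divided in half. By rotation invariance and Lemma 8(c), with probability $1-O(r^{-10})$,
$$\sigma_{m/4}(G'^TEG')\le C\|G^TEG\|_F\qquad(E\in V).\tag{7.4}$$

Let $s\in\{m,m/2\}$. An $s\times(k/2)$ Gaussian matrix has $\sigma_{s/2}<1$ with probability at most $e^{-csk}$. Indeed, such a matrix is at Frobenius distance $\Omega(\sqrt{sk})$ from the set $\{\sigma_s\ge\sqrt k/2\}$, which has probability at least $1/2$. Applying this to the two halves of $G'$ in turn shows, for a fixed $E$, that
$$\sigma_{m/4}(G'^TEG')\ge\sigma_m(E)$$
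except with probability $e^{-b}$.

If some $E\in V$ has $\sigma_m(E)>C\|G^TEG\|_F$, select one as a function of $(V,G)$. In the frozen experiment it is independent of $G'$. The transfer rule and (7.4) show that such an $E$ exists with true probability $O(\ell^{-2})$.

Write $GG^T=OSO^T$, where $O$ is an orthonormal basis determined by the range of $G$. In the frozen experiment, $S\sim\mathcal W_k(q)$ is independent of $O$. Its eigenvalues lie in $[q/2,2q]$ except with probability $O(e^{-cq})$. Outside the failure events, every $E\in V$ therefore satisfies
$$\operatorname{tail}_m(E)\le\sqrt q\,\sigma_m(E)\le r^3\|O^TEO\|_F.$$
Lemma 7 gives a subspace determined by $(V,O)$. Let $U_0$ be the sum of these subspaces over all copies.

For $D$ supported on $U_0^\perp$ and $E\in V$, we get $|\langle E,D\rangle|\le5r^3\|O^TEO\|_F|D|_{U_0}$. By duality there is a symmetric $\Delta$, linear in $D$, with $O\Delta O^T\equiv D$ and $\|\Delta\|_F\le5r^3|D|_{U_0}$. The move $S\mapsto S+\Delta$ has cost
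$$\tfrac12\operatorname{trace}\Delta-\tfrac12(q-k-1)\ln\det(I+S^{-1}\Delta).$$
Taylor expansion gives (7.3) for $j=0$.

**Step 2: bounding the slopes in operator norm.** Suppose that level $j<J$ has been built. Let $(E_a)$ be an orthonormal basis of $V_{U_j}$, and let $U'$ be the sum of $U_j$ and the heavy subspace of this basis. Write $Y_i$ for the slope of copy $i$. We claim that for each $i>j$,
$$\|P_{U'}(Y_i-Y_j)P_{U'}\|\lesssim1+\alpha_j\kappa,\tag{7.5}$$
except with additional probability $2e^{-t}$, where $t=q/\kappa$. The reason is that two different slopes would yield a move that increases density, which (7.2) limits.

Put $s=(1+\alpha_j\kappa)^{-1}$. Draw $v\sim N(0,P_{U_j})$ and let $D=\pm s(vv^T-P_{U_j})$. Let copy $i$ absorb $D$ and copy $j$ absorb $-D$. Nothing outside these two copies has yet been built from their moving coordinates, so this is a move. It preserves the class of $W$. For either sign, (7.2) gives
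$$\mathrm E\,\mathrm E_v\,e^{-\rm cost}\le1.\tag{7.6}$$

Consider a point satisfying (7.3), and a unit vector $z\perp U'$ with $|z^T(Y_i-Y_j)z|\ge C'/s$. Choose the sign in $D$ opposite to that of $z^T(Y_i-Y_j)z$. Write $v=\sqrt t\,z+g$. If $g\sim N(0,P_{U_j})$, then
$$\mathrm E|vv^T-P_{U_j}|_{U_j}^2\lesssim t^2+t\kappa+q\lesssim q.$$
By (F3) and Markov's inequality, with probability at least $p_0/2$ over $g$ we have simultaneously
$$\langle Y_i-Y_j,D\rangle\le-C't,\qquad|D|_{U_j}\le Cs\sqrt q\le1/\alpha_j,\qquad|z^Tg|\le C.$$
The corresponding set of vectors $v$ has $N(0,P_{U_j})$-measure at least $e^{-t}$. On it the cost is at most $-C't+C\alpha_js^2q\le-(C'-C)t$. For large $C'$, this gives $\mathrm E_ve^{-\rm cost}\ge e^t$. Markov's inequality and (7.6) prove (7.5).

Let $U^+$ be spanned by $U'$ and the eigenvectors of $Y_j$ whose eigenvalues exceed $1+\alpha_j\kappa$ in modulus. By (7.3), there are $O(m)$ of these. Copy $j$ is never moved again. Every remaining copy has
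$$\|P_{U^+}YP_{U^+}\|\le\beta_j:=C(1+\alpha_j\kappa).\tag{7.7}$$

**Step 3: preparing level $j+1$.** The family $F_a=P_{U^+}E_aP_{U^+}$ is light. Split the next pool along $U^+$, obtaining $\widehat G$ with $R$ columns. Let $L=\lceil\ell\rceil$. From $\widehat G$ take a reference block $G_0$ with $k$ columns, and $L$ further blocks for each remaining copy. The blocks of copy $J$ have $k_i=\lfloor c'R/i^2\rfloor\ge k$ columns, for $1\le i\le L$ and a small constant $c'$. The blocks of the other copies have $k_i=k$ columns. By the transfer rule, the conclusions of Lemma 11 hold except with probability $O(\ell^{-2})$.

For a block $G$ with $k'$ columns, define the symmetric matrix $K_G$ by $x^TK_Gx=\|F(x)G\|_F^2/k'$. Put $\theta=1/2500$ and $K=K_{G_0}+\theta I$. We claim that, except with probability $O(r^{-9})$, every block satisfies
$$\|K^{-1/2}(K_G-K_{G_0})K^{-1/2}\|\le1/20.\tag{7.8}$$

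To see this, condition on $\widehat G\widehat G^T$, on $V$ and on the earlier construction, and fix a factor $Z$ of $\widehat G\widehat G^T$ with $R$ columns. A block is distributed as $Z\xi(\xi^T\xi)^{-1/2}$ with $\xi$ Gaussian, and $\|\xi^T\xi/R-I\|\lesssim\sqrt{c'}$ except with probability $O(e^{-cR})$. Put $\widehat K=K_{\widehat G}+\theta I$. By Lemma 11(1), Lemma 6 applies to $x\mapsto F(\widehat K^{-1/2}x)Z/\sqrt R$. For small $c'$ it gives $-\widehat K/50\preceq K_G-K_{\widehat G}\preceq\widehat K/50$, which implies (7.8). Taking traces in Lemma 11(1) also gives $\|K\|\le r^3$.

Lemma 11(4), applied to $G_0$, shows that $\operatorname{tail}_m(\theta F(K^{-1}x))\le\sqrt\theta\,|x|$. Let $U_{j+1}$ be the sum of $U^+$ and the subspace that Lemma 7 supplies for this map. For $D$ supported on $U_{j+1}^\perp$, write $|D|=|D|_{U_{j+1}}$. The compression of $F(x)$ to $U_{j+1}^\perp$ lies in $V_{U_{j+1}}$, so duality gives
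$$|\theta K^{-1}F^*D|\le5\sqrt\theta\,|D|=|D|/10.\tag{7.9}$$

**Step 4: the move.** We correct the residual with one fresh block at a time, as in Gross's golfing scheme [7]. For a copy with blocks $G_1,\dots,G_L$, define
$$e_1=F^*D,\qquad x_i=K^{-1}e_i,\qquad\Lambda_i=\frac{F(x_i)}{2k_i},\qquad e_{i+1}=(K_{G_0}-K_{G_i})x_i.$$
Replace each $G_i$ by $(I+\Lambda_i)G_i$. Since $\Lambda_i$ depends only on earlier blocks, this map is triangular, and it is injective where all $\|\Lambda_i\|\le1/2$.

Put $W_i=G_iG_i^T$. We have $F^*(\Lambda_iW_i+W_i\Lambda_i)=K_{G_i}x_i$ and $e_i=K_{G_i}x_i+\theta x_i+e_{i+1}$. The part of $D$ still to be absorbed is therefore equivalent to
$$D'=E(e')-\sum_i\Lambda_iW_i\Lambda_i,\qquad e'=\theta\sum_ix_i+e_{L+1}.$$
Pass $D'$ to the level-$j$ absorber of the same copy. This defines an absorber on $U_{j+1}$.

By (7.8), $|K^{-1/2}e_i|\le20^{1-i}\theta^{-1/2}|D|$. With (7.9), this yields
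$$|e'|\le\big(\tfrac1{10}+\tfrac1{19}+o(1)\big)|D|\le|D|/4.$$
Since $k_i\ge k_1/(2i^2)$, it also yields
$$\sum_i\big(\|\Lambda_iG_i\|_F^2+k_i\|\Lambda_i\|_F^2\big)\lesssim|D|^2/k_1.\tag{7.10}$$
If $|D|\le ck_1$, then all $\|\Lambda_i\|\le1/2$ and $|D'|_{U_j}\le|D|/2$.

Moving $G_i$ costs
$$\tfrac12\|(I+\Lambda_i)G_i\|_F^2-\tfrac12\|G_i\|_F^2-k_i\ln\det(I+\Lambda_i).$$
This is $\langle\Lambda_i,W_i-k_iI\rangle$, up to a constant times the $i$th term of (7.10). If the old slope is $Y$, the linear part of the total cost is
$$\sum_i\langle\Lambda_i,W_i-k_iI\rangle+\langle Y,E(e')\rangle.$$
By Lemma 11(3), its modulus is at most $(C\sqrt{b/k}+\|Y\|_F/4)|D|$. This proves the slope bound in (7.3).

Each $\Lambda_iW_i\Lambda_i$ is positive semi-definite and supported on $(U^+)^\perp$. So (7.7) gives $|\langle Y,\Lambda_iW_i\Lambda_i\rangle|\le\beta_j\|\Lambda_iG_i\|_F^2$. Consequently, if the old rate is $\alpha$, the new absorber has every rate
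$$\alpha'\ge\alpha/2+C(1+\beta_j)/k_1.\tag{7.11}$$
Note that $|D|\le1/\alpha'$ ensures both $|D|\le ck_1$ and $|D'|_{U_j}\le1/\alpha$. Since $k_1\ge k$ and $\kappa=o(k)$, the value $\alpha'=\alpha_{j+1}$ is allowed when $C_1$ is large. The induction is complete.

For $j\ge J/2$ we have $\alpha_j\lesssim1/k$, so $\beta_j\lesssim1$. At these levels, (7.11) gives copy $J$ rates $a_j$ with $a_{J/2}\le1$ and
$$a_{j+1}=a_j/2+C(J-j)^2/r.$$
Hence $a_J\lesssim1/r$. Finally, $\dim U_J\lesssim Jm\ell$, and the failure probabilities sum to $O(1/\ell)$. □

## 8. Removing One Degree of Freedom

Take the absorber on $U_J$ from Proposition 13. Let $U$ be the sum of $U_J$ and the heavy subspace of an orthonormal basis $(E_a)$ of $V_{U_J}$. If the construction fails, set $U=0$. Put
$$d=\dim U\le\sqrt q,\qquad P=P_U,\qquad H=[\Omega_1,\Omega_2],\qquad R=2p,\qquad R'=R-d.$$
Let $\Pi$ be the projection onto the $d$-dimensional subspace $H^TU$ of $\mathbb R^R$.

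Splitting $H$ along $U$ could bias the length of the remaining columns, because $U$ depends on the answers. The next lemma controls this bias.

**Lemma 14.** *The variable $\zeta=\langle H^TPH,\ \Pi-\frac dRI\rangle$ satisfies $\mathrm E|\zeta|\lesssim q$.*

*Proof.* The joint law of $(U,H)$ is invariant under right rotations of $H$. The diagonal terms of $\zeta$ sum to
$$\sum_i\big(\Pi_{ii}-d/R\big)\big(|Ph_i|^2-\|PH\|_F^2/R\big).$$
By Cauchy–Schwarz and (F4), the mean modulus of this sum is at most $C(d/R)^{1/2}(\mathrm E\|H^TH\|_F^2/R)^{1/2}\lesssim q$.

Let $\zeta_{12}$ be the sum of $\Pi_{ij}h_i^TPh_j$ over $h_i$ in $\Omega_1$ and $h_j$ in $\Omega_2$. Its average over column permutations is $p^2/(R(R-1))$ times the off-diagonal part of $\zeta$. This factor is at least $1/4$, so it suffices to bound $\mathrm E|\zeta_{12}|$.

Condition on $\mathcal T$, $\Omega_3$, the auxiliary randomness, and $(I-P)H$. This fixes $U$ and $\Pi$. The vectors $w_j=\operatorname{vec}(P\Omega_j)$, $j=1,2$, remain independent. Let $\eta_j$ be the relative entropy of the conditional law of $w_j$ from the standard Gaussian on its ambient space. By (6.2) and the chain rule, $\mathrm E\eta_j\lesssim q$.

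If the second-moment matrix $S_j$ of $w_j$ has eigenvalues $\lambda$, then
$$\eta_j\ge\tfrac12\sum(\lambda-1-\ln\lambda)\ge\tfrac14\sum(\lambda-4)_+.$$
Thus $S_j\preceq4I+X_j$, with $X_j\succeq0$ and $\operatorname{trace}X_j\le4\eta_j$. Now $\zeta_{12}=w_1^TBw_2$ for a matrix with $\|B\|\le1$ and $\|B\|_F^2\le qd$. Its conditional second moment is
$$\operatorname{trace}(S_1BS_2B^T)\lesssim qd+(1+\eta_1)(1+\eta_2).$$
The square root is $O(q+\eta_1+\eta_2)$, and taking expectations finishes the proof. □

*Proof* (of Theorem 5). Split $H$ along $U$ as in (7.1). Write $\widehat G=[G',u]$, where $u$ is the last column, and put $\widehat W=\widehat G\widehat G^T$. The law $\mathcal W_q(r-1)$ has the same frozen coordinates, except that $u$ is absent and $S\sim\mathcal W_d(R-1)$.

Our move discards $u$, multiplies $G'$ by $\sqrt{R'/(R'-1)}$, and gives the absorber the difference
$$D=\widehat W-\frac{R'}{R'-1}G'G'^T=\frac{R'uu^T-\widehat W}{R'-1}.$$
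The class of $W$ is preserved. The cost has three parts.

First, $S$ is unchanged but has a different law. Since $\mathrm E\chi_s\ge\sqrt{s-1}$, this costs
$$\ln\frac{(\det S)^{1/2}}{\prod_{i=1}^d\mathrm E\chi_{R-i}}\le\frac12\Big(\frac{\operatorname{trace}S}R-d\Big)+\frac{Cd^2}R.$$
Second, the dilation of $G'$ costs
$$\frac12\Big(\frac{\|G'\|_F^2}{R'-1}-(q-d)\Big)+O(q/r),\qquad\text{where}\quad\frac{\|G'\|_F^2}{R'-1}=\frac{\operatorname{trace}\widehat W-\operatorname{trace}D}{R'}.$$
Third, the absorber costs at most $\langle Y,D\rangle+C|D|_{U_J}^2/r$, provided that $|D|_{U_J}\le cr$.

We have $\operatorname{trace}\widehat W=(R'/R)\|PH\|_F^2-\zeta$ and $\operatorname{trace}S=\|(I-P)H\|_F^2$. Adding the three parts gives
$$\mathrm{cost}\le\frac12\Big(\frac{\|H\|_F^2}R-q\Big)-\frac{\zeta}{2R'}+\frac Cr|D|_{U_J}^2+\Big\langle Y-\frac I{2R'},D\Big\rangle+\frac{Cq}r.\tag{8.1}$$

The first term has mean zero and variance $O(q/r)$. The second has mean modulus $O(q/r)$, by Lemma 14.

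For the next two terms, condition on $\widehat W$ and all coordinates outside $\widehat G$. Then $u$ is a fixed factor of $\widehat W$ applied to a uniformly random unit vector. The family $F_a=PE_aP$ is light, and $|D|_{U_J}=|F^*D|$. By (F4), Lemma 11(2) and the transfer rule, the conditional mean of $|D|_{U_J}^2$ is $O(q)$ with probability $1-o(1)$. The fourth term is a traceless quadratic form in the unit vector. By (F3), it is nonpositive with conditional probability at least $p_0$.

Apply Markov's inequality to the first three terms, with large constants. Since $r\le q=o(r^2)$, we obtain an event of probability at least $p_0/2$ under $\mathcal W_q(r)$ on which the move is defined and costs at most $Cq/r$.

Let $\mathcal E$ be the event that the test answers $r$. If its error under $\mathcal W_q(r)$ exceeds $p_0/4$, we are done. Otherwise (7.2) gives
$$\Pr\nolimits_{\mathcal W_q(r-1)}(\mathcal E)\ge\frac{p_0}4\,e^{-Cq/r}.$$
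As $q\ge r$, the prefactor can be absorbed into $C$. □

## 9. Conclusions

In high dimension, two simple non-adaptive methods nearly exhaust what quadratic forms can do for the rank of a projection. Rounding the Gaussian estimator is optimal up to a constant factor down to failure probability $\exp(-r/\ln^{30}r)$. Below that level, computing a random $r\times r$ compression is optimal up to a polylogarithmic factor.

We have not optimized the exponent 30 or the requirement $n\ge r^7$. Some restriction on the dimension is necessary, since $n$ queries give the trace exactly. The proof does not determine the best leading constant, and it leaves open whether the logarithmic factor in Theorem 3 can be removed.
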